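# The probability hierarchy of frequency prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency algorithm watches $n$ distinct functions and has to predict at least $m$ of them in the limit. We let it toss coins and ask how its power depends on the required probability of success. For a single function the power is known to change only at $1,\frac12,\frac13,\dots$. We prove that for all $m\le n$ the critical probabilities form a decidable set of rationals, well-ordered in decreasing order, and that finite deterministic teams match probabilistic algorithms. For $m<n$ the order type is at least the Veblen ordinal $\varphi_{n-m}(0)$ and less than $\Gamma_0$. Thus it is at least $\varepsilon_0$ when one failure is allowed, and exceeds $\varepsilon_0$ when two are. Already for $(m,n)=(1,2)$, a true arithmetical statement on probability amplification is unprovable in Peano arithmetic. For $m=1$ we find the exact threshold of derandomization, $1-1/\lfloor e\cdot n!\rfloor$, and the optimal theorem on unions of predictable classes.

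## 1 Introduction

An algorithm can be excused from being always right in two ways. It may fail on some of its random choices, or it may fail on some of several inputs presented together. The second possibility, frequency computation, goes back to G. Rose [13] and B.A. Trakhtenbrot [15]. It was meant as a deterministic counterpart of the first, so it is natural to ask how the two are related.

In inductive inference of a single total function in the limit, the effect of randomness is simple. L. Pitt [11] proved that explanatory and behaviourally correct inference change their power only at the probabilities $1,\frac12,\frac13,\dots$, and that probabilistic machines can be replaced by teams. Prediction by partial recursive strategies is equivalent to behaviourally correct inference by a theorem of K. Podnieks [12]. More complicated hierarchies occur when a learner has only one attempt. For Popperian finite learning, A. Ambainis [1] proved that the hierarchy is decidable, is matched by teams, and has order type $\varepsilon_0$. His theorem is the closest predecessor of ours.

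Finite learning of $m$ out of $n$ functions was studied by E. Kinber, C. Smith, M. Velauthapillai and R. Wiehagen [8]. M. Kummer and F. Stephan [10] related its inclusion problem to finite games. Frequency prediction was introduced by K. Balodis, I. Kucevalovs and R. Freivalds [3]. They considered deterministic algorithms, the dependence on $n-m$, and unions of predictable classes.

We determine when one success probability can be amplified to another in frequency prediction (Theorem 1). As soon as one function may be missed, Pitt's sequence is replaced by a transfinite hierarchy. This hierarchy contains the reciprocals of all sufficiently large *fusible numbers*, which arose from a puzzle about burning fuses. They were studied by J. Erickson, G. Nivasch and J. Xu [7] and generalized by A. Bufetov, G. Nivasch and F. Pakhomov [5]. This connection gives a lower bound on the order type and an independence result (Theorems 2 and 3). We also prove an upper bound (Theorem 4). The two bounds differ, and we leave the exact order type open. Finally, we study when the coins can be removed altogether, and apply the answer to unions (Theorems 5 and 6).

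Throughout, $1\le m\le n$ and $k=n-m$. For a tuple $f=(f_1,\dots,f_n)$ of total functions $\mathbb N\to\mathbb N$, let $f[x]$ be the table of the values $f_i(y)$ with $y<x$. The Veblen functions are defined as usual: $\varphi_0(\xi)=\omega^\xi$, and for $\alpha>0$ the function $\varphi_\alpha$ enumerates the common fixed points of all $\varphi_\beta$ with $\beta<\alpha$. Thus $\varphi_1(0)=\varepsilon_0$. The least $\alpha$ with $\varphi_\alpha(0)=\alpha$ is $\Gamma_0$.

**Definition 1.** *A deterministic algorithm is a partial recursive function $A$. On the tuple $f$ it predicts $f_i$ if $A(i,f[x])$ is defined and equals $f_i(x)$ for all but finitely many $x$. It succeeds on $f$ if it predicts at least $m$ of the $n$ functions. A class $U$ is $(m,n)$-predictable* [3] *if one algorithm succeeds on all $n$-tuples of distinct members of $U$.*

**Definition 2.** *A probabilistic algorithm $A^z$ also reads a sequence $z$ of fair coin tosses, the same for all $i$ and $x$. We write $U\in\mathrm{Pred}_p$ if one such algorithm succeeds with probability at least $p$ on every $n$-tuple of distinct members of $U$. A team of ratio $p$ for $U$ is a finite list of deterministic algorithms of which at least the fraction $p$ succeed on every such tuple.*

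A team of ratio $p$ shows that $U\in\mathrm{Pred}_p$, since a member can be chosen at random.

**Definition 3.** *A number $p\in(0,1]$ is critical if $\mathrm{Pred}_p\ne\mathrm{Pred}_q$ for all $q\in(p,1]$. The set of critical numbers is denoted by $C(m,n)$. Its order type always refers to the decreasing order.*

## 2 Results

**Theorem 1.** *For all $1\le m\le n$:*

1. *$C(m,n)$ consists of rationals and has no infinite increasing sequence.*
2. *For every real $p\in(0,1]$ there is a least critical number $p^+\ge p$. Every class in $\mathrm{Pred}_p$ has a team of ratio $p^+$.*
3. *$\mathrm{Pred}_p\subseteq\mathrm{Pred}_q$ if and only if $q\le p^+$. Every noninclusion is witnessed by a class of recursive functions.*
4. *For rational $p$, the number $p^+$ is computable from $m,n,p$.*

The idea is to identify the critical numbers with the values of finite stopping games, in the spirit of [1, 10]. We show that these values are well-ordered, that every algorithm can be simulated through a game, and that every game can be used for diagonalization.

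In a rooted tree, $u\le t$ means that $u$ lies on the path from the root to $t$. A *scheme* $S$ is a finite rooted tree with a set of *tests*. A test is a tuple of nodes $(g;t)=(g_1,\dots,g_n;t)$ with all $g_i\le t$, and $t$ is its *end*.

A *strategy* is a tuple $Y=(Y_1,\dots,Y_n)$ of upward closed sets of nodes. It *hits* $(g;t)$ *on line* $i$ if $t\in Y_i$ and $g_i\notin Y_i$. It *passes* the test if it hits it on at least $m$ lines. The *value* $v(S)$ is the largest $v$ such that some random strategy passes every test with probability at least $v$. By linear programming, $v(S)$ is rational, is computable from $S$, and is attained by a distribution with rational weights. Let $V$ be the set of positive values.

Suppose that $(g;t)$ is a test, $t\le t'$, and the nodes $g'_i\le t'$ satisfy, for each $i$, either $g'_i\le g_i$ or $g_i=t$. A strategy passing $(g;t)$ then passes $(g';t')$. Adding all such tests, which we call *saturation*, does not change the value. Whenever we use the homomorphisms or terms defined next, schemes are taken to be saturated.

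A *homomorphism* $h:S\to S'$ is an order-preserving map of nodes that takes tests to tests. Taking preimages of strategies shows that then $v(S)\ge v(S')$.

A quasi-order is a *well-quasi-order* if every infinite sequence has members $x_a\le x_b$ with $a<b$. We need the following theorem, which H. Friedman applied in a similar way to fusible numbers (see [5]).

**Kruskal's theorem.** [9] *Finite ordered rooted trees with labels from a well-quasi-order are well-quasi-ordered by embedding.*

Here $T$ embeds in $T'$ in two cases. Either $T$ embeds in an immediate subtree of $T'$, or its root label is at most that of $T'$ and its immediate subtrees embed, in order, in distinct immediate subtrees of $T'$.

A *term* is a finite ordered tree of one of two forms: $\max(w_1,\dots,w_s)$ with $s\ge0$, or $J((w_i)_{i\notin J})$ with $J\subseteq\{1,\dots,n\}$. The $w_i$ are terms, and the finitely many labels are compared by equality. The set $\mathrm{Th}(u)$ of terms *realized* at a node $u$ is defined by induction on terms.

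- $\max(w_1,\dots,w_s)$ is realized at $u$ if all the $w_i$ are.
- $J((w_i)_{i\notin J})$ is realized at $u$ if there is a test $(g;u)$ with $g_i=u$ for $i\in J$ and $w_i\in\mathrm{Th}(g_i)$ for $i\notin J$.

By saturation, $u\le u'$ implies $\mathrm{Th}(u)\subseteq\mathrm{Th}(u')$. Induction on terms now shows that $\mathrm{Th}(u)$ is closed downward under embedding, and that $\mathrm{Th}(u)\subseteq\mathrm{Th}(h(u))$ for every homomorphism $h$.

We define a term $w(u)\in\mathrm{Th}(u)$ by induction on depth. It is the $\max$ of $w(\text{parent of }u)$, if there is a parent, and of one term $J((w(g_i))_{i\notin J})$ for each test $(g;u)$, where $J=\{i:g_i=u\}$.

**Lemma 1.** *If $h_0:S\to S'$ is order-preserving and $w(u)\in\mathrm{Th}(h_0(u))$ for all $u$, then there is a homomorphism $h:S\to S'$ with $h(u)\le h_0(u)$.*

**Proof.** Let $h(u)$ be the first node on the path to $h_0(u)$ that realizes $w(u)$. If $y\le u$, then $w(y)$ is a subterm of $w(u)$ and $h_0(y)\le h_0(u)$. Hence $h(y)\le h(u)$.

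Let $(g;u)$ be a test. Its term is realized at $h(u)$ by some test $(g';h(u))$. If $g_i=u$, then $g'_i=h(u)$. Otherwise $w(g_i)\in\mathrm{Th}(g'_i)$, so $h(g_i)\le g'_i$. By saturation $(h(g);h(u))$ is a test. □

**Lemma 2.** *$V$ has no infinite increasing sequence.*

**Proof.** Terms are well-quasi-ordered by Kruskal's theorem. Given schemes $S_1,S_2,\dots$, order the children of each node arbitrarily, label each node $u$ by $w(u)$, and apply the theorem again. For some $a<b$ we get an order-preserving map $h_0:S_a\to S_b$ such that every $w(u)$ embeds in $w(h_0(u))$. Lemma 1 gives a homomorphism, so $v(S_a)\ge v(S_b)$. □

**Lemma 3.** *From rationals $0<\varepsilon<p\le1$ one can compute a scheme $M=M(p,\varepsilon)$ with $v(M)\ge p-\varepsilon$ such that:*

1. *every scheme of value at least $p$ has a homomorphism into $M$;*
2. *every class in $\mathrm{Pred}_p$ has a team of ratio $v(M)$.*

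**Proof.** Choose integers $L$ and $N$ with $\eta=n/L\le\varepsilon/4$ and $N\ge L2^{nL}/\eta$. A *history* of length $\ell\le L$ on a probability space is a family of events $D_{l,i}$, where $1\le l\le\ell$ and $1\le i\le n$. For integers $0\le a_i\le b\le\ell$, the *weight* of $(a;b)$ is the probability that, for at least $m$ indices $i$, the first $l$ for which $D_{l,i}$ occurs lies in $(a_i,b]$.

The nodes of $M$ are the histories on the uniform space $\{1,\dots,N\}$, ordered by extension. A tuple $(g;t)$ with all $g_i\le t$ is a test if its tuple of lengths has weight at least $p-\varepsilon$ in the history $t$. This scheme is saturated. Choose a random point of $\{1,\dots,N\}$, and let $Y_i$ consist of the histories in which it belongs to some $D_{l,i}$. This strategy shows that $v(M)\ge p-\varepsilon$.

Every history $D$ can be rounded, level by level, to a node $[D]$ of the same length. The levels already rounded divide $\{1,\dots,N\}$ into cells, one for each possible record of memberships. Split each cell into $2^n$ parts according to the conditional distribution of the next level of $D$ given that record, with an error less than 1 in each size. For records of probability zero use a fixed distribution.

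Each level increases the $\ell_1$-distance between the two distributions of records by at most $2^{nL}/N$. Thus weights in $D$ and $[D]$ differ by at most $\eta$. With a fixed rounding rule, the map $D\mapsto[D]$ preserves extension, and it is computable for events depending on finitely many coin tosses.

*Part 1.* Let a random strategy $Y$ pass every test of $S$ with probability at least $p$. Put $\theta(u)=\sum_i\Pr(u\in Y_i)$. For $1\le l\le\lfloor\theta(u)/\eta\rfloor$, let $u_l$ be the first node on the path to $u$ with $\theta(u_l)\ge l\eta$. The events $D_{l,i}=\{u_l\in Y_i\}$ form a history $D(u)$, and $h(u)=[D(u)]$ is order-preserving.

Consider a test $(g;t)$ hit on line $i$. No event $D_{l,i}$ of $D(g_i)$ occurs, since $g_i\notin Y_i$. The probability that $t\in Y_i$ but no event $D_{l,i}$ of $D(t)$ occurs, summed over $i$, is less than $\eta$. So the weight of $(h(g);h(t))$ is at least $p-2\eta$, and it is a test.

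*Part 2.* Let $A$ witness $U\in\mathrm{Pred}_p$, and let $f$ be a tuple of distinct members of $U$. The following objects are computable from $f[x]$.

- $\mathrm{err}^x_i(z)$ is the number of $y<x$ for which $A^z(i,f[y])$ gives a wrong value within $x$ steps.
- For $1\le l\le L$, $c^x_l$ is the least $c$ with $\sum_i\Pr(\mathrm{err}^x_i\le c)\ge l\eta$.
- $C^x_{l,i}$ is the event $\mathrm{err}^x_i\le c^x_l$.
- $D^x_{l,i}=D^{x-1}_{l,i}$ if $x>0$ and $\Pr(D^{x-1}_{l,i}\triangle C^x_{l,i})\le\eta/(nL)$. Otherwise $D^x_{l,i}=C^x_{l,i}$.

The *expert* $(l,i)$ searches for a number $b$ such that
$$\Pr\{z\in C^x_{l,i}:A^z(i,f[x])=b\}>\eta/n,$$
and outputs the first one found. For a strategy $Y$ on $M$, the deterministic algorithm $A_Y$ finds the first node of $Y_i$ on the path to $[D^x]$. If this node exists and has length $l\ge1$, then $A_Y$ predicts $f_i(x)$ by the expert $(l,i)$. It suffices to find a test such that $A_Y$ succeeds on $f$ whenever $Y$ passes it. An optimal rational distribution on strategies then gives the team.

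Put $\mathrm{err}_i=\lim_x\mathrm{err}^x_i$, and let $G_i$ be the event that $A^z$ predicts $f_i$. The numbers $c^x_l$ are nondecreasing in $x$ and in $l$. Let $\ell$ be the largest $l$ for which they are bounded in $x$, or $0$ if there is none. For $1\le l\le\ell$ they reach a limit $c_l$, after which $C^x_{l,i}$ decreases to $C_{l,i}=\{\mathrm{err}_i\le c_l\}$. Hence $D^x_{l,i}$ stabilizes, within distance $\eta/(nL)$ of $C_{l,i}$. So for large $x$ the node $[D^x]$ extends a fixed node $t$ of length $\ell$.

Put $C_{0,i}=\emptyset$. We have $\sum_i\Pr(C_{\ell,i})\ge\ell\eta$. Also $\sum_i\Pr(\mathrm{err}_i<\infty)\le(\ell+1)\eta$, since otherwise $\ell<L$ and $c^x_{\ell+1}$ would be bounded. Therefore
$$\sum_i\Pr(G_i\setminus C_{\ell,i})\le\eta.$$
Let $a_i$ be the largest $l\le\ell$ with $\Pr(G_i\cap C_{l,i})\le\eta/n$. The weight of $(a;\ell)$ is at least $p-2\eta$ in the history $(C_{l,i})$. It is at least $p-3\eta$ in the stabilized history, and at least $p-4\eta$ in $t$. Thus $(g;t)$ is a test, where $g_i$ is the initial part of $t$ of length $a_i$.

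Let $a_i<l\le\ell$. Since $\Pr(G_i\cap C_{l,i})>\eta/n$, the correct value satisfies the condition of the expert $(l,i)$ for all large $x$. Every $z\in C_{l,i}$ gives only finitely many wrong values for $f_i$, and $\Pr(C^x_{l,i}\setminus C_{l,i})\to0$. So for large $x$ no wrong value satisfies the condition, and the expert predicts $f_i$. If $Y$ hits $(g;t)$ on line $i$, then $A_Y$ eventually follows one such expert. □

For the converse we need one more notion. A test $(g;t)$ *blocks* $(g';t')$ *on line* $i$ if $t\le g'_i$. A test may block itself. A set of tests can be hit simultaneously on line $i$ if and only if no member blocks a member on that line. Necessity follows from upward closure. For sufficiency, take for $Y_i$ the upward closure of their ends.

**Lemma 4.** *Let $S$ be a scheme, not necessarily saturated, with value $v\in(0,1)$. There is a class $U_S$ of recursive functions with $U_S\in\mathrm{Pred}_v$ and $U_S\notin\mathrm{Pred}_q$ for all $q>v$.*

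*Moreover, $U_S$ is the union of a sequence of disjoint blocks of $n$ functions, each with a designated final test from $S$. For every strategy $Y$ there is a deterministic algorithm $B_Y$ with the following properties on every tuple of distinct members of $U_S$. It predicts all functions outside the last block meeting the tuple, and it succeeds if $Y$ passes the final test of that block.*

**Proof.** Fix a probabilistic algorithm $A$, a rational $\varepsilon>0$, and the values $f_1(0),\dots,f_n(0)$. We first build one block on which $A$ succeeds with probability at most $v+2\varepsilon$.

*Construction.* Take $N\ge n/\varepsilon$ copies of every test, list them, and call them *jobs*. Job $a$ precedes job $b$ if its end is a proper ancestor of the end of $b$, or the ends are equal and $a$ is listed first. This orders the jobs as a forest. Let $K$ be their number, and put $\delta=\varepsilon/(nK)$.

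We maintain a table with $n$ rows. Column $0$ holds the given values, and new columns are filled with zeros. A *run* of a job $a$ proceeds in rounds. If it returns, it delivers a *report*, consisting of events $E_{b,i}$ for all lines $i$ and for $b=a$ and all descendants $b$ of $a$. Each event depends on finitely many coin tosses. Round $s$ is as follows.

1. Put $W_{a,i}=\emptyset$ for all $i$.
2. Run the children of $a$ one after another and collect their reports.
3. Append a column $x$, *owned* by this run. Let $Q_{x,i}$ be the union of the collected events $E_{b,i}$ for which $a$ blocks $b$ on line $i$. *Publish* the current entries of all columns appended since this run began.
4. For every column $x$ owned by this run, use the current table to form the $n$ events
$$\{z:A^z(i,f[x])\text{ outputs }0\text{ within }s\text{ steps}\}\setminus Q_{x,i}.$$
If for some $x$ the probability that at least $m$ of them occur exceeds $v+\varepsilon$, take the least such $x$, call its events $E_{a,i}$, and *propose* $x$. Otherwise start the next round.

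A proposal always ends the run. When $b$ proposes $x$, we look for a proper ancestor $a$ and a line $i$ such that $a$ blocks $b$ on line $i$ and $\Pr(E_{b,i}\setminus W_{a,i})\ge\delta$.

- If there is such a pair, we take the first one, and $a$ *intervenes*. It changes entry $(i,x)$ to $1$, adds $E_{b,i}$ to $W_{a,i}$, and aborts the runs of its descendants. It then discards the reports of the current round and restarts step 2.
- If there is none, $b$ returns its own events together with the reports collected in the round in which $x$ was appended.

The construction runs the roots of the forest one after another.

*Some run never ends.* Suppose that all roots return. For each job $b$, at least $m$ of the reported events $E_{b,i}$ occur with probability greater than $v+\varepsilon$. Moreover, $E_{a,i}\cap E_{b,i}=\emptyset$ whenever $a$ precedes $b$ and blocks it on line $i$.

If a test blocks itself on line $i$, the events of its $N$ copies on that line are thus pairwise disjoint. So every test has a copy whose events on all such lines have total probability at most $n/N\le\varepsilon$. Keep that copy, and replace those events by $\emptyset$.

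For each $z$ and $i$, consider the tests whose kept event on line $i$ contains $z$. None blocks itself on this line. If one blocked another, its end would therefore be a proper ancestor of the other's end, contrary to disjointness. Hence they can all be hit on line $i$. We obtain a random strategy passing every test with probability greater than $v$, which is impossible.

Let $R$ be the deepest run that never ends, and let $a$ be its job. The test of $a$ is the *final test*. In one round $a$ intervenes at most $n/\delta$ times, and every run of a child ends. So $R$ completes infinitely many rounds. An entry can change only when its owner proposes. Thus the columns present when $R$ begins never change again, and neither do those published by $R$. The table therefore converges to a tuple $f$ of total recursive functions.

*The success probability of $A$.* Let $G_i$ be the event that $A^z$ predicts $f_i$. Let $x_j$ be the column appended in step 3 of round $j$ of $R$, and let $W^j_i$ be the last value of $W_{a,i}$ in that round.

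After an intervention by $a$ at $(i,x)$, all later proposals come from new runs. So the columns up to $x$ are final. Every $z\in W^j_i$ therefore gives a wrong value for $f_i$ at a column appended during round $j$. It follows that $\Pr(G_i\cap W^j_i)\to0$.

Each event contributing to $Q_{x_j,i}$ was returned without intervention while $W_{a,i}$ equalled $W^j_i$. Hence
$$\Pr(Q_{x_j,i}\setminus W^j_i)\le K\delta=\varepsilon/n.$$
Finally, $f_i(x_j)=0$, so the probability that $z\in G_i$ but $A^z(i,f[x_j])$ does not output $0$ tends to zero. If $A$ succeeded with probability greater than $v+2\varepsilon$, then for large $j$, and then large $s$, the column $x_j$ would satisfy the condition in step 4. But $R$ never proposes.

*Prediction by a strategy.* Let $\psi_{Y,i}(x)$ be the first value of entry $(i,x)$ published by a copy of a test that $Y$ hits on line $i$. This function is partial recursive, uniformly in the initial data. Suppose that $Y$ hits the final test on line $i$. We claim that $\psi_{Y,i}(x)=f_i(x)$ for every column $x$ appended after $R$ began.

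The run $R$ publishes the final value, so only entries that change need attention. Such an entry changes once, when its owner, a run of some job $b$, proposes $x$. Until then only the owner can have published it, since its ancestors are waiting in step 2. The intervening job is $a$ or a descendant of $a$, since $R$ is never aborted. Its end therefore lies in $Y_i$. It blocks $b$ on line $i$, so $Y$ does not hit the test of $b$ on that line. Thus $\psi_{Y,i}$ ignores the old value, and the claim follows.

*The class.* We join the blocks by the coding of [3, Theorem 3]. Enumerate all pairs $(A,\varepsilon)$, and build block $\nu$ against the $\nu$-th pair. The value at $0$ of its $i$-th function encodes $\nu$, $i$, and programs for all functions of the earlier blocks. Then $U_S\notin\mathrm{Pred}_q$ for $q>v$.

The algorithm $B_Y$ reads the values at $0$ and finds the last block meeting the tuple. It predicts the $i$-th function of that block, if present, by $\psi_{Y,i}$. It predicts the functions of earlier blocks by their programs. If $Y$ passes the final test, at most $k$ functions are missed. An optimal random choice of $Y$ shows that $U_S\in\mathrm{Pred}_v$. □

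**Proof of Theorem 1.** Let $p\in(0,1]$. By Lemma 2 there are rationals $0<\varepsilon<p_0\le p$ such that $V$ does not meet $[p_0-\varepsilon,p)$. Put $M_p=M(p_0,\varepsilon)$. Then $v(M_p)\ge p$. By Lemma 3, $v(M_p)$ is the least element of $V\cap[p,1]$, and every class in $\mathrm{Pred}_p$ has a team of this ratio.

Thus a number outside $V$ is not critical. Every element of $V$ is critical, by Lemma 4 or because it equals 1. So $C(m,n)=V$ and $p^+=v(M_p)$, and parts 1–3 follow.

For rational $p$, compute $v(M(p,1/s))$ for successive integers $s>1/p$ until it is at least $p$. The search ends by Lemma 2, and its result is $p^+$ by Lemma 3. □

How long is this hierarchy? For $d\ge2$, the set $\mathcal F_d$ of *$d$-fusible numbers* is the least set that contains $0$ and contains
$$t=\frac{g_1+\dots+g_d+1}{d}\tag{1}$$
whenever $g_1,\dots,g_d\in\mathcal F_d$ and $t>\max_i g_i$. It is well-ordered with order type $\varphi_{d-1}(0)$ [5, Theorems 1.1 and 1.2]. The case $d=2$ is in [7].

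**Theorem 2.** *Let $m<n$ and $d=n-m+1$. If $b\in\mathcal F_d$ and $b\ge d$, then $1/b$ is critical. Hence the order type of $C(m,n)$ is at least $\varphi_{n-m}(0)$.*

**Proof.** Take the finitely many numbers in a derivation of $b$, in increasing order, as the nodes of a path with root $0$. For each node $t>0$ fix a representation (1) by smaller nodes. Introduce $d$ tests with end $t$. Their first $d$ entries are the cyclic shifts of $(g_1,\dots,g_d)$, and their other $m-1$ entries are $0$. We show that the value $v$ of this scheme is $1/b$.

Choose $\xi$ uniformly in $(0,b]$. For $i\le d$, let $x_i\in(0,b]$ be congruent to $\xi+ib/d$ modulo $b$, and put $Y_i=\{u:u\ge x_i\}$. For $i>d$, put $Y_i=\{u:u>0\}$, so that these lines always hit. By (1), the $d$ intervals $(g_i,t]$ of a test have total length 1, and they lie in $(t-1,t]$. The points $x_i$ are at least 1 apart, so at most one of the first $d$ lines hits. Each $x_i$ is uniform, so one of them hits with probability $1/b$. Thus $v\ge1/b$.

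Conversely, take an optimal random strategy and put $\theta(u)=\frac1d\sum_{i\le d}\Pr(u\in Y_i)$. A passed test is hit on one of the first $d$ lines. The union bound, averaged over the cyclic shifts, gives
$$v\le d\,\theta(t)-\theta(g_1)-\dots-\theta(g_d).$$
By (1) and induction, $\theta(t)\ge vt$ for every node $t$. Hence $vb\le\theta(b)\le1$.

Finally, $\mathcal F_d$ is unbounded and its order type is a power of $\omega$. So $\mathcal F_d\cap[d,\infty)$ has the same order type. □

By Theorem 1, a probability slightly below $1/r$ can always be amplified to $1/r$. Since $C(m,n)=V$, this fact can be expressed by a sentence about finite schemes.

**Theorem 3.** *Let $(m,n)=(1,2)$. The following sentence is true but not provable in Peano arithmetic: for every integer $r\ge2$ there is a rational $p<1/r$ such that no scheme has its value in $[p,1/r)$.*

**Proof.** The sentence is true by Lemma 2. Let $s(r)$ be the least $s>2r$ with
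$$v\big(M(1/r-1/s,\,1/s)\big)\ge1/r.$$
The explicit finite strategy in Lemma 3 shows, provably in Peano arithmetic, that the left side is at least $1/r-2/s$. A proof of the sentence would therefore make $s(r)$ a provably total recursive function. Every such function is eventually dominated by the function $F_{\varepsilon_0}$ of the fast-growing hierarchy [4].

By Lemma 3, no value lies in $[1/r-1/s(r),1/r)$. For $r\ge8$, consecutive elements of $\mathcal F_2\cap[r,\infty)$ are at most $1/F_{\varepsilon_0}(r-7)$ apart [7, Theorem 1.2]. The integer $r$ is 2-fusible. Let $b$ be its successor in $\mathcal F_2$. By Theorem 2, $1/b$ is a value, so
$$\frac1{s(r)}<\frac1r-\frac1b\le b-r\le\frac1{F_{\varepsilon_0}(r-7)}.$$
Thus $s(r+7)>F_{\varepsilon_0}(r)$ for all $r\ge1$, and $s$ is not provably total. □

Kruskal's theorem by itself allows order types beyond $\Gamma_0$. They do not occur here.

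**Theorem 4.** *Let $m<n$ and $\kappa=\varphi_{n-m}(0)$. The order type of $C(m,n)$ is at most $\varphi_\kappa(0)$, which is less than $\Gamma_0$.*

We first bound the complexity of a path, and then that of a tree. Call the sets $\mathrm{Th}(u)$, for nodes $u$ of schemes of positive value, *types*. If $w(u)$ embeds in $w(u')$, apply Lemma 1 to the path to $u$ and the constant map with value $u'$. It gives $\mathrm{Th}(u)\subseteq\mathrm{Th}(u')$. So types are well-quasi-ordered by inclusion. Let $\rho(q)$ be the ordinal rank of a type $q$ in this order.

We use the results of D. de Jongh and R. Parikh [6]. Every well partial order has a linear extension of maximal order type. For disjoint unions and products, this type is the natural sum and the natural product, respectively. A proper downward closed subset has a smaller maximal order type. The division into levels in the next proof resembles that in [5, Section 5].

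**Lemma 5.** *If $k\ge1$, every type has rank less than $\varphi_k(0)$.*

**Proof.** Represent each type $q$ by a node $u$ of least possible depth. The *pattern* of a test $(g;u)$ has $i$-th entry $\top$ if $g_i=u$, and $\mathrm{Th}(g_i)$ otherwise. We put $\top$ above all types and ordinals, and compare patterns coordinatewise. Let $\Pi(q)$ be the finite set of maximal patterns. Each has at most $k$ entries $\top$, because the value is positive. All the other entries in $\Pi(q)$ lie in one chain of types strictly below $q$. We claim that
$$q\subseteq q'\iff\text{every member of }\Pi(q)\text{ is below a member of }\Pi(q').\tag{2}$$

Let $u,u'$ be the representatives. If $q\subseteq q'$, Lemma 1 gives a homomorphism $h$ between their paths. In the image of a test $(g;u)$, raise the end, and the entries with $g_i=u$, to $u'$. By saturation this is a test, and its pattern dominates the original one. Conversely, assume the right side, and show by induction on terms that $q\subseteq q'$. The case of $\max$ is immediate. If a term is realized by $(g;u)$, a test $(g';u')$ with a dominating pattern realizes it too. Here the induction hypothesis is used for the subterms at positions where $g'_i=u'$. This proves (2).

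Replace the types in $\Pi(q)$ by their ranks, obtaining $\widehat\Pi(q)$. Since these types form a chain, $\widehat\Pi(q)$ is still an antichain. If $q\subsetneq q'$, every member of $\widehat\Pi(q)$ is below a member of $\widehat\Pi(q')$, and the two sets differ. Indeed, suppose that they are equal. For $\pi'\in\Pi(q')$ take $\pi\in\Pi(q)$ with the same ranks, and $\pi''\in\Pi(q')$ above $\pi$. The chain property gives $\pi'\le\pi''$, so $\pi'=\pi''$. Now $\pi\le\pi'$ with equal ranks, so $\pi=\pi'$. By (2), $q'\subseteq q$, a contradiction.

For $0\le j\le k$, let $D_j(q)$ consist of the tuples of ordinals and exactly $j$ symbols $\top$ that lie below a member of $\widehat\Pi(q)$ with exactly $j$ symbols $\top$. Let $\lambda_j(q)$ be the maximal order type of $D_j(q)$.

Suppose that $q\subsetneq q'$. Take the largest $j$ for which $\widehat\Pi(q)$ and $\widehat\Pi(q')$ differ in their members with $j$ symbols $\top$. Such a member of $\widehat\Pi(q)$ cannot lie below a member of $\widehat\Pi(q')$ with more symbols $\top$, since the latter also belongs to the antichain $\widehat\Pi(q)$. Hence $D_j(q)\subsetneq D_j(q')$. So $(\lambda_k,\dots,\lambda_0)$ increases strictly, in the lexicographic order, with the type.

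Put $\chi_1(\xi)=\omega^{\omega^\xi}$ and $\chi_j=\varphi_{j-1}$ for $j\ge2$. A value $\gamma$ of $\chi_j$ is closed under natural sums, natural products, and all $\chi_i$ with $i<j$. In particular, if the ranks in $\widehat\Pi(q)$ are below $\gamma$, then so are all $\lambda_i(q)$. Define
$$\Lambda_k=\lambda_k,\qquad\Lambda_j=\chi_{j+1}(\Lambda_{j+1})+\lambda_j\quad(0\le j<k).$$
We prove two statements by induction on $\rho(q)$.

(a) If $y\subsetneq q$, then $\Lambda_j(y)\le\Lambda_j(q)$ for all $j$, strictly for $j=0$. Consequently $\rho(q)\le\Lambda_0(q)$.

(b) $\Lambda_i(q)<\chi_j(\Lambda_j(q)+1)$ for $0\le i<j\le k$.

For (a), take the largest $j$ with $\lambda_j(y)\ne\lambda_j(q)$. The ordinals $\Lambda_i$ agree for $i>j$, and $\Lambda_j(y)<\Lambda_j(q)$. Strict inequality passes from $i$ to $i-1$, because (b) for $y$ gives
$$\Lambda_{i-1}(y)<\chi_i(\Lambda_i(y)+1)\le\chi_i(\Lambda_i(q))\le\Lambda_{i-1}(q).$$
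For (b), put $\gamma=\chi_j(\Lambda_j(q)+1)$. Every type $y$ occurring in $\Pi(q)$ satisfies $\rho(y)\le\Lambda_0(y)<\chi_j(\Lambda_j(y)+1)\le\gamma$. So all $\lambda_i(q)$ are below $\gamma$, as is $\chi_j(\Lambda_j(q))$. The closure properties of $\gamma$ give (b).

Finally, $\varphi_k(0)=\chi_{k+1}(0)$ is closed under all the operations used. Induction on the depth of the representative gives $\rho(q)\le\Lambda_0(q)<\varphi_k(0)$. □

A *typed tree* is a finite rooted tree labelled by types that weakly increase away from the root. Write $T\le T'$ if there is an order-preserving map $T\to T'$ that does not decrease labels. By Kruskal's theorem this quasi-order is well-founded. Let $\mathrm{rk}$ be its rank function.

**Lemma 6.** *If $k\ge1$ and $\kappa=\varphi_k(0)$, every typed tree has rank less than $\varphi_\kappa(0)$.*

**Proof.** Let $\sigma(T)$ be the natural sum of $\omega^{\mathrm{rk}(X)}$ over the maximal immediate subtrees $X$ of $T$, one from each equivalence class. Let $q$ be the root label of $T$. By lexicographic induction on $(\rho(q),\sigma(T))$ we prove that
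$$\mathrm{rk}(T)\le\gamma,\qquad\text{where }\gamma=\varphi_{\rho(q)+1}(\sigma(T)+1).\tag{3}$$

Let $T'$ be strictly below $T$. Contracting edges with equal labels gives an equivalent tree, so assume that the labels of $T'$ increase strictly. Fix a map $T'\to T$. Starting from the leaves, we show that the subtree $B$ at each node of $T'$ has rank below $\gamma$.

If the root of $B$ is not mapped to the root of $T$, then $B$ is below an immediate subtree of $T$. So $\mathrm{rk}(B)\le\sigma(T)<\gamma$. Otherwise its label $y$ is contained in $q$, and there are two cases.

- Let $y=q$. Every immediate subtree of $B$ has a root label strictly above $q$, so it is mapped into an immediate subtree of $T$. The reverse domination fails, since it would give $T\le B\le T'$. Hence $\sigma(B)<\sigma(T)$, and (3) for $B$ gives $\mathrm{rk}(B)<\gamma$.
- Let $y\subsetneq q$. The immediate subtrees of $B$ have ranks below $\gamma$, so $\sigma(B)+1<\gamma$. Since $\gamma$ is a fixed point of $\varphi_{\rho(y)+1}$, (3) for $B$ again gives $\mathrm{rk}(B)<\gamma$.

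This proves (3). The lemma follows from (3) and Lemma 5 by induction on height. □

**Proof of Theorem 4.** For $p\in V$, take the scheme $M_p$ from the proof of Theorem 1. It has value $p$, and every scheme of value at least $p$ has a homomorphism into it. Label its nodes by their types. If $p>p'$ are in $V$, then $M_p\le M_{p'}$ as typed trees. The converse would give, by Lemma 1, a homomorphism $M_{p'}\to M_p$, and hence $p'\ge p$. So $\mathrm{rk}(M_p)<\mathrm{rk}(M_{p'})$, and Lemma 6 applies. □

When can the coins be removed altogether? Call a set of tests in a finite tree an *obstruction* if no strategy passes all of them, while every proper subset is passed by some strategy.

**Theorem 5.** *For all $1\le m\le n$ there is a largest size $H=H(m,n)$ of an obstruction. All classes in $\mathrm{Pred}_p$ are deterministically $(m,n)$-predictable if and only if $p>1-1/H$. For $m=1$,*
$$H(1,n)=\sum_{j=0}^n\frac{n!}{j!}=\lfloor e\cdot n!\rfloor.$$

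**Proof.** An obstruction with $s$ tests has value $1-1/s$. Indeed, every strategy fails some test, and we can arrange to fail only one, chosen uniformly. By Lemma 2 the sizes are bounded. The tests $(0,\dots,0;1)$ and $(1,\dots,1;2)$ on a path show that $H\ge2$. Every scheme of value below 1 contains an obstruction, so $1-1/H$ is the largest critical number below 1. A team of ratio 1 consists of deterministic algorithms that always succeed. The second assertion now follows from Theorem 1.

Let $m=1$. Put $a_0=1$ and $a_r=1+ra_{r-1}$, so that $a_n=\sum_j n!/j!$. We prove the following by induction on $r$. If a set of tests cannot be hit using only a given set $I$ of $r$ lines, then the same holds for a subset of at most $a_r$ tests. For $r=0$ one test suffices.

For $r>0$, group the tests by the minimal end lying below their own end. Tests in different groups do not block each other, so some group cannot be hit using $I$. Let $\tau$ be a test of this group with the least end $t$. Consider a line $i\in I$ on which $\tau$ does not block itself. The set $Y_i=\{u:u\ge t\}$ hits all tests of the group that $\tau$ does not block on line $i$. So the blocked tests cannot be hit using $I\setminus\{i\}$. Keep at most $a_{r-1}$ of them with this property. A line that hits $\tau$ hits none of the tests kept for that line. Thus $\tau$ and the kept tests form the required subset, and $H(1,n)\le a_n$.

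For the lower bound take the path $0<1<\dots<n+1$. For every sequence $\pi$ of $s$ distinct lines, where $0\le s\le n$, form a test $\tau_\pi$ with end $s+1$. Its entry $g_i$ is $j$ if $i=\pi_j$, and $0$ if $i$ does not occur in $\pi$. There are $a_n$ such tests.

Describe a strategy by the numbers $x_i=\min Y_i$, with $\min\emptyset=\infty$. We may assume that $x_i\ge1$. Let $s\ge0$ be least such that at most $s$ lines have $x_i\le s+1$. For each $j\le s$, at least $j$ lines have $x_i\le j$. So exactly $s$ lines have $x_i\le s+1$, and sorting them gives a sequence $\pi$ with $x_{\pi_j}\le j$. The strategy fails $\tau_\pi$.

Conversely, given $\pi$ of length $s$, put $x_{\pi_j}=j$ and assign $s+2,\dots,n+1$ to the other lines. A test with end $t\ne s+1$ is hit by the line with $x_i=t$. A test $\tau_{\pi'}$ with end $s+1$ is failed only if every $\pi_j$ occurs in $\pi'$ at a position at least $j$, which forces $\pi'=\pi$. So these $a_n$ tests form an obstruction. □

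For $m=1$ and $n=1,2,3,4$ the thresholds are $\frac12,\frac45,\frac{15}{16},\frac{64}{65}$.

We end with unions. Call $(m,n)$-prediction *$c$-closed* if $U_1\cup\dots\cup U_c$ is $(m,n)$-predictable whenever every union of $c-1$ of these classes is. This property and its connection with teams come from [2, 14]. Theorem 5 of [3] concerns $c=n\ge7$ and $m>n/2$, and passes from $(m,n)$ to $(2m,2n)$. With more classes, the parameters can be kept for all $m$ and $n$.

**Theorem 6.** *For all $1\le m\le n$, $(m,n)$-prediction is $c$-closed whenever $c>nH(m,n)$. For $m=1$ and $c\ge2$, it is $c$-closed if and only if $c>n\lfloor e\cdot n!\rfloor$.*

**Proof.** Choose $j\le c$ uniformly, and run the algorithm for the union omitting $U_j$. Every $n$-tuple from the full union lies in at least $c-n$ of these unions. If $c>nH$, the success probability is at least $1-n/c>1-1/H$, and Theorem 5 applies.

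Let $m=1$, and apply Lemma 4 to an obstruction $S$ with $H$ tests. For a test $\tau$ and a line $i$, let $U_{\tau,i}$ consist of the $i$-th functions of the blocks with final test $\tau$. The union of these $nH$ classes is $U_S$, which is not $(1,n)$-predictable.

Omit one class $U_{\tau,i}$, and take a strategy $Y$ passing all tests except $\tau$. A tuple from the remaining classes either is a whole block with a final test other than $\tau$, or meets more than one block. In both cases $B_Y$ succeeds. So $(1,n)$-prediction is not $nH$-closed. Merging classes gives counterexamples for all $c$ with $2\le c<nH$. □
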